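\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ann}{\mathbf{a}}
\newcommand{\num}{\mathbf{r}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\poly}{\mathit{poly}}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Approximate Schur Sampling on the Slice Is as Hard as\\ Dilute Real Scattershot BosonSampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
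The Fourier basis of the slice of the Boolean hypercube depends on an ordering of the coordinates.
We study the problem of sampling from the Fourier spectrum of one basis vector whose coordinates have been reordered.
This is permutational quantum computing in the Schur basis, where estimating amplitudes and finding the large ones are known to be classically easy.
We prove that the sampling problem simulates scattershot BosonSampling to total variation distance $\eps$, for every real interferometer whose number of modes is at least a fixed polynomial in $1/\eps$ and the number of photons.
Assuming the real version of the Aaronson-Arkhipov conjecture on Gaussian permanents, we also prove that no efficient classical algorithm samples approximately on all instances, unless the polynomial hierarchy collapses.
\end{abstract}

\section{Introduction}

The slice $\binom{[n]}{k}$ consists of the strings in $\{0,1\}^n$ of Hamming weight $k$.
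Srinivasan~\cite{S11} and Filmus~\cite{F16} gave an explicit orthogonal basis of eigenvectors of the Johnson graph, which serves as a Fourier basis for functions on the slice.
It is indexed by the \emph{ballot sets} of size at most $\min\{k,n-k\}$, where $S=\{s_1<s_2<\cdots\}\subseteq[n]$ is a ballot set if $s_j\geq 2j$ for all $j$.
Rao~\cite{R21} expressed the Fourier coefficients of a function in terms of those of its restrictions to the two values of the last coordinate, and deduced a Goldreich-Levin theorem for the slice.

It matters here that the restricted coordinate is the last one.
On the hypercube, permuting the coordinates only permutes the characters.
On the slice, the basis depends on the ordering, and a reordered basis vector can be spread over exponentially many basis vectors.
This paper is about the complexity of that change of basis.

\begin{definition}[Schur sampling]\label{def:problem}
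An instance consists of $n$, a ballot set $T\subseteq[n]$, and a permutation $\sigma$ of $[n]$.
Let $v_T$ be the unit basis vector indexed by $T$ on the slice $\binom{[n]}{|T|}$, and let
\[
f(x)=v_T(x_{\sigma(1)},\ldots,x_{\sigma(n)}).
\]
A \emph{spectral sample} is a set $S$ drawn with probability $|\widehat f(S)|^2$.
An \emph{approximate sampler} is a classical randomized algorithm that, given any instance and any $\eps>0$, runs in time $\poly(n,1/\eps)$ and samples this distribution to within total variation distance $\eps$.
\end{definition}

The coefficients $\widehat f(S)$ form a column of Young's orthogonal form for a diagram with two rows.
A quantum computer produces spectral samples efficiently using the Schur transform~\cite{BCH06}, and the problem is the sequentially coupled case of Jordan's permutational quantum computing~\cite{J10}.

The known results on this model point towards classical simulation.
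Jordan suggested that estimating $\widehat f(S)$ to inverse polynomial additive error is classically hard, but Havl\'i\v{c}ek and Strelchuk~\cite{HS18} gave a polynomial-time algorithm, and left the sampling problem open.
Havl\'i\v{c}ek, Strelchuk, and Temme~\cite{HST19} used the Kushilevitz-Mansour algorithm to find all large coefficients, and to sample whenever the spectrum is close to sparse.
They also gave numerical evidence that sparse spectra are common, and suggested that approximate sampling could be easy.
Freedman, Hastings, and Shokrian Zini~\cite{FHS21} again note that no efficient classical sampler is known.
Evidence of hardness has been given for some different models built on the symmetric group~\cite{ABKM17,BGHS25}.

We show that a single reordering is enough to produce distributions whose probabilities are squared permanents.
For an $m\times m$ matrix $\theta$, let $\|\theta\|$ and $\|\theta\|_F$ be its operator and Frobenius norms, and let $\theta_{A,B}$ be its submatrix with rows $A$ and columns $B$.
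Define $p_\theta:\Z^m\to[0,\infty)$ by
\begin{equation}\label{eq:ptheta}
p_\theta(1_A-1_B)=e^{-\|\theta\|_F^2}\,|\Per(\theta_{A,B})|^2
\end{equation}
for disjoint sets $A,B\subseteq[m]$ of equal size, and by $p_\theta(\ell)=0$ for all other $\ell$.
Our main result is the following reduction, which is unconditional.

\begin{theorem}\label{thm:main}
There are a constant $c>0$ and a deterministic algorithm with the following property.
Let $0<\eps<1$, and let $\theta$ be a real antisymmetric $m\times m$ matrix with
\begin{equation}\label{eq:dilute}
\|\theta\|\left(1+\|\theta\|_F^2\right)^2\leq c\eps^2 .
\end{equation}
In time $\poly(m,1/\eps)$, the algorithm outputs an instance of Schur sampling and disjoint sets $I_1,\ldots,I_m\subseteq[n]$ of a common size $2K$.
If $S$ is a spectral sample and $\ell(S)=(K-|S\cap I_a|)_{a\in[m]}$, then
\[
\sum_{\ell\in\Z^m}\big|\Pr[\ell(S)=\ell]-p_\theta(\ell)\big|\leq\eps .
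\]
\end{theorem}

The first application is to BosonSampling~\cite{AA13} in its scattershot form~\cite{LLR14}.
For an $M\times M$ unitary matrix $U$, the \emph{$d$-photon scattershot distribution} is that of a pair $(A,B)$, where $A$ is a uniformly random $d$-subset of $[M]$ and $B$ is then a multiset of size $d$ chosen with probability $|\Per(U_{A,B})|^2/\prod_j B_j!$.
Here $B_j$ is the multiplicity of $j$ in $B$.

\begin{theorem}\label{thm:scatter}
There is a constant $C$ such that the following holds.
Let $U$ be a real orthogonal $M\times M$ matrix, let $0<\eps<1$, and let $M\geq Cd^7/\eps^4$.
A classical algorithm running in time $\poly(M)$ can sample the $d$-photon scattershot distribution of $U$ to within total variation distance $\eps$, using spectral samples of one instance of Schur sampling.
The samples may also come from an approximate sampler.
\end{theorem}

The second application is to \emph{real Gaussian permanent estimation}.
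In this problem one is given $\eps,\delta>0$ and a $d\times d$ matrix $X$ of independent real standard Gaussians.
One must estimate $|\Per(X)|^2$ to within $\pm\eps\cdot d!$, with probability at least $1-\delta$ and in time $\poly(d,1/\eps,1/\delta)$.

\begin{theorem}\label{thm:gpe}
If Schur sampling has an approximate sampler, then real Gaussian permanent estimation is in $\mathsf{FBPP}^{\mathsf{NP}}$.
If that problem is also $\#\mathsf{P}$-hard, then the polynomial hierarchy collapses.
\end{theorem}

The $\#\mathsf{P}$-hardness assumed here is an open conjecture.
It is the real version of the conjecture of Aaronson and Arkhipov~\cite{AA13} that underlies the hardness of approximate BosonSampling.
For recent progress on Gaussian permanents, including real ones, see~\cite{BDFH24,KL26}.
In Section~\ref{sec:complex} we show that the original complex conjecture suffices if one may also multiply $f$ by $i^{\sum_{t\in P}x_t}$ for a set $P$ of coordinates.

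For samplers that are exact or have multiplicative error, a much shorter argument removes the conjecture on permanents.

\begin{theorem}\label{thm:exact}
Given an instance and a set $S$, it is $\mathsf{C}_{=}\mathsf{P}$-hard to decide whether $\widehat f(S)=0$.
Thus, unless the polynomial hierarchy collapses, no classical polynomial-time algorithm samples, on every instance, a distribution with the same support as the spectral sample.
\end{theorem}

The proof of Theorem~\ref{thm:main} starts from the restriction identity.
Applied $n$ times, it writes the Fourier transform as a sequence of rotations, in which a single counter meets each coordinate once.
If $f$ is supported on strings that begin with many zeros, these rotations are small and the counter behaves like a harmonic oscillator.
We choose $T$ so that $v_T$ is a tensor product of $m$ blocks, each of which holds many copies of a uniformly random direction and of its opposite.
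Reading copies from two blocks in the right order moves the oscillator around a parallelogram.
The oscillator returns to its starting point, and the area of the parallelogram remains as a phase.
The same counter can therefore be reused to couple every pair of blocks with a prescribed strength.
When the couplings are weak, the Fourier coefficients of the total phase are close to permanents.

Several of these ingredients come from elsewhere.
Replacing a large spin by an oscillator goes back to Holstein and Primakoff~\cite{HP40}, and the closed loop is the mechanism behind the gate of S{\o}rensen and M{\o}lmer~\cite{SM00}.
Claim~\ref{claim:blocks} adapts the coherent state proof of the quantum de Finetti theorem~\cite{CKMR07}.
Permanents are known to arise in the dynamics of spin systems with programmable couplings~\cite{PAG17,PCAH23}, and the passage from Theorem~\ref{thm:main} to Theorem~\ref{thm:gpe} follows~\cite{AA13}.
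What is new is that the ordering of the coordinates alone can program all of the couplings, with polynomial overhead and small error in total variation distance.

\subsection{Future Work}

Our hard instances are highly structured, and we prove nothing about uniformly random $T$ and $\sigma$, the setting of the experiments in~\cite{HST19}.
We also do not know whether complex Gaussian permanents can be obtained from reordering alone.
The polynomial in Theorem~\ref{thm:main} has large degree, and it would be useful to know the true exponent in the classical cost of Schur sampling.

\section{Preliminaries}

We identify functions on $\{0,1\}^n$ with vectors in $(\C^2)^{\otimes n}$, and extend functions on a slice by zero.
The standard basis vectors are $e_y$ for $y\in\{0,1\}^n$, and $|y|$ is the Hamming weight.
Inner products are conjugate linear in the first argument.
All constants hidden in $O(\cdot)$ are absolute.
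Real inputs are read to the precision that is needed.

The following consequence of the Cauchy-Schwarz inequality turns distances between vectors into distances between distributions.

\begin{claim}\label{claim:tv}
If $\Pi_\ell$ are orthogonal projections that sum to the identity, then for all vectors $x$ and $x'$,
\[
\sum_\ell\left|\|\Pi_\ell x\|^2-\|\Pi_\ell x'\|^2\right|\leq\|x-x'\|\left(\|x\|+\|x'\|\right).
\]
\end{claim}

For a unit vector $u=(u_0,u_1)\in\C^2$, let
\[
u^\perp=(-\bar u_1,\bar u_0)\qquad\text{and}\qquad c(u)=\bar u_0u_1 ,
\]
so that $c(u^\perp)=-c(u)$.
Let $\nu$ be the distribution of $z=\sqrt6\,c(u)$ for a uniformly random unit vector $u$.
It is invariant under rotations of $\C$.
Since $|u_0|^2$ is uniform on $[0,1]$, we have $\E|z|^2=1$ and $|z|^2\leq3/2$.
We also use the standard fact that $(p+1)\,\E_u[u^{\otimes p}(u^{\otimes p})^*]$ is the projection onto the symmetric subspace of $(\C^2)^{\otimes p}$.

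For a function $F$ on $\C^m$ and $\ell\in\Z^m$, the \emph{part of $F$ of charge $\ell$} is
\[
F_\ell(z)=\E_{\phi}\left[e^{-i\ell\cdot\phi}F(e^{i\phi_1}z_1,\ldots,e^{i\phi_m}z_m)\right],
\]
where $\phi$ is uniform on $[0,2\pi)^m$.
The maps $F\mapsto F_\ell$ are orthogonal projections on $L^2(\nu^m)$ that sum to the identity.

The \emph{counter} is the Hilbert space with orthonormal basis $\ket0,\ket1,\ket2,\ldots$.
Let $\ann\ket r=\sqrt r\,\ket{r-1}$ and $\num\ket r=r\ket r$.
For $\alpha\in\C$, the displacement operator $\Delta(\alpha)=\exp(\alpha\ann^*-\bar\alpha\ann)$ is unitary, and satisfies (see, for example,~\cite{F89})
\[
\Delta(\beta)\Delta(\alpha)=e^{(\beta\bar\alpha-\bar\beta\alpha)/2}\Delta(\alpha+\beta)
\qquad\text{and}\qquad
\Delta(\alpha)\ket0=e^{-|\alpha|^2/2}\sum_{r\geq0}\frac{\alpha^r}{\sqrt{r!}}\ket r .
\]
In particular, $\Delta(\alpha)^L=\Delta(L\alpha)$,
\begin{equation}\label{eq:loop}
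\Delta(-\beta)\Delta(-\alpha)\Delta(\beta)\Delta(\alpha)=e^{\beta\bar\alpha-\bar\beta\alpha}I,
\end{equation}
and
\begin{equation}\label{eq:moment}
\|(\num+1)\Delta(\alpha)\ket0\|\leq2(1+|\alpha|^2).
\end{equation}

\section{The Fourier transform as a product of rotations}

The facts in this section are known, and we put them in the form that is used later.

For a ballot set $S\subseteq[t]$ and $0\leq r\leq t-2|S|$, let $v^t_{S,r}$ be the unit basis vector indexed by $S$ on the slice $\binom{[t]}{|S|+r}$.
Together these vectors form an orthonormal basis of $(\C^2)^{\otimes t}$, and the vector $v_T$ in Definition~\ref{def:problem} is $v^n_{T,0}$.
The restriction identity~\cite[Theorem 4.2]{R21}, which is also the Clebsch-Gordan rule for adding one spin, reads as follows.
If $S\subseteq[t-1]$ is a ballot set and $H=t-2|S|$, then
\begin{align}
v^t_{S,r}&=\sqrt{1-\tfrac rH}\;v^{t-1}_{S,r}\otimes e_0+\sqrt{\tfrac rH}\;v^{t-1}_{S,r-1}\otimes e_1
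&&\text{for }0\leq r\leq H,\label{eq:up}\\
v^t_{S\cup\{t\},r-1}&=-\sqrt{\tfrac rH}\;v^{t-1}_{S,r}\otimes e_0+\sqrt{1-\tfrac rH}\;v^{t-1}_{S,r-1}\otimes e_1
&&\text{for }1\leq r\leq H-1,\label{eq:down}
\end{align}
where terms with coefficient zero are omitted.
Along with $v^0_{\emptyset,0}=1$, this can be taken as the definition of the basis.

Let $\cF$ be the isometry that sends $v^n_{S,r}$ to $\ket r\otimes e_{1_S}$.
The squared entries of $\cF f$ give the distribution of the spectral sample.

We define a unitary operator $R_t$ on the span of the vectors $\ket r\otimes e_y$.
It changes only the counter and the bit $y_t$, whose joint state we write as $\ket{r,y_t}$.
Let $H=t-2(y_1+\cdots+y_{t-1})$.
For $1\leq r\leq H$, it acts by
\begin{equation}\label{eq:rotation}
\ket{r,0}\mapsto\cos\omega\,\ket{r,0}-\sin\omega\,\ket{r-1,1},
\qquad
\ket{r-1,1}\mapsto\sin\omega\,\ket{r,0}+\cos\omega\,\ket{r-1,1},
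\end{equation}
with $\omega=\arcsin\sqrt{r/H}$.
It fixes all other basis vectors, including $\ket{0,0}$.
Note that $R_t$ preserves the sum of the counter and $y_t$.

\begin{claim}\label{claim:rotations}
For all $f$, we have $\cF f=R_n\cdots R_1(\ket0\otimes f)$.
\end{claim}
\begin{proof}
Solving Eqs.~\eqref{eq:up} and~\eqref{eq:down} for $v^{t-1}_{S,r}\otimes e_0$ and $v^{t-1}_{S,r-1}\otimes e_1$ gives the coefficients in Eq.~\eqref{eq:rotation}.
By induction on $t$, the product $R_t\cdots R_1$ therefore sends $\ket0\otimes v^t_{S,r}\otimes x$ to $\ket r\otimes e_{1_S}\otimes x$ for every $x\in(\C^2)^{\otimes(n-t)}$.
\end{proof}

Next we describe the basis vectors that will be reordered.
Let $b^K_j$ be the unit vector that is constant and positive on $\binom{[K]}{j}$, and let
\[
\Phi_K=\frac1{\sqrt{K+1}}\sum_{j=0}^K(-1)^j\,b^K_j\otimes b^K_{K-j}.
\]
We call its $2K$ coordinates a \emph{block}, made up of a first half and a second half.

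\begin{claim}\label{claim:phi}
Every vector $\Phi_{K_1}\otimes\cdots\otimes\Phi_{K_m}\otimes e_0^{\otimes p}$ equals $v_T$, where $T$ is the union of the second halves of the blocks.
Also, for every unit vector $u\in\C^2$,
\begin{equation}\label{eq:overlap}
\left\langle u^{\otimes K}\otimes(u^\perp)^{\otimes K},\Phi_K\right\rangle=\frac1{\sqrt{K+1}} .
\end{equation}
\end{claim}
\begin{proof}
Eq.~\eqref{eq:up} gives $v^K_{\emptyset,j}=b^K_j$.
Expand $v^{2K}_{\{K+1,\ldots,2K\},0}$ by applying Eq.~\eqref{eq:down} $K$ times, reading the second half from right to left.
The successive values of $H$ are $2,3,\ldots,K+1$.
The $j$th zero that is read contributes the factor $-\sqrt{j/H}$, and the $j$th one contributes $\sqrt{j/H}$.
A second half with $j$ zeros thus appears next to $b^K_j$ with coefficient $(-1)^j\sqrt{j!(K-j)!/(K+1)!}$, so this vector is $\Phi_K$.

At the end of a block we have $t=2|S|$, and the recursion continues exactly as it does from $t=0$.
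With $r=0$, Eq.~\eqref{eq:up} appends $e_0$.
This proves the first statement.

For the second, the left-hand side of Eq.~\eqref{eq:overlap} is $(K+1)^{-1/2}\sum_j\binom Kj|u_0|^{2(K-j)}|u_1|^{2j}$.
\end{proof}

\section{Reorderings of basis vectors on the slice}\label{sec:reorder}

For a skew-Hermitian $m\times m$ matrix $\theta$, let
\[
Q(z)=\sum_{a,b\in[m]}\theta_{ab}z_a\bar z_b .
\]
This function is purely imaginary, so $|e^Q|=1$, and
\[
\cD_\theta(\ell)=\left\|(e^Q)_\ell\right\|_{L^2(\nu^m)}^2
\]
is a probability distribution on $\Z^m$.
In this section we show that Schur sampling simulates $\cD_\theta$ when $\theta$ is real.

\begin{theorem}\label{thm:phase}
Given $0<\eps<1$ and a real antisymmetric matrix $\theta\in[-1,1]^{m\times m}$, one can compute in deterministic time $\poly(m,1/\eps)$ an instance of Schur sampling and disjoint sets $I_1,\ldots,I_m$ of size $2K$, such that the distribution of $\ell(S)=(K-|S\cap I_a|)_{a\in[m]}$ is within total variation distance $\eps$ of $\cD_\theta$.
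\end{theorem}

\subsection{The construction}

Let $q=\lceil3m^2/\eps\rceil$.
Changing each entry of $\theta$ by at most $1/q$, while keeping it antisymmetric, changes $e^Q$ by at most $3m^2/(2q)\leq\eps/2$ on the support of $\nu^m$.
By Claim~\ref{claim:tv}, it is thus enough to achieve distance $\eps/2$ when $\theta=W/(6q)$ for an antisymmetric integer matrix $W$ with $|W_{ab}|\leq6q$.
For a large constant $C$, set
\begin{equation}\label{eq:parameters}
w=6qm^2,\quad
L=\left\lceil\frac{Cw^5}{\eps^2}\right\rceil,\quad
h=qL^2,\quad
K=\left\lceil\frac{CwL}{\eps^2}\right\rceil,\quad
k=Km,\quad
h'=\left\lceil\frac{Ck^3}{\eps^2}\right\rceil .
\end{equation}
Using Claim~\ref{claim:phi}, choose $T$ so that
\[
v_T=\Phi_K^{\otimes m}\otimes e_0^{\otimes(h+h')}.
\]
This is a function on the slice of weight $k$ with $n=2k+h+h'=\poly(m,1/\eps)$ coordinates.
We call the $h+h'$ coordinates that carry $e_0$ the \emph{padding}.

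An \emph{$(a,b)$-gadget} is a list of $4L$ coordinates.
It consists of $L$ from the first half of block $b$, then $L$ from the first half of block $a$, then $L$ from the second half of block $b$, and then $L$ from the second half of block $a$.
For every ordered pair $(a,b)$ with $W_{ab}>0$, form $W_{ab}$ such gadgets, using no coordinate twice.
The coordinates in gadgets are \emph{active}, and the other coordinates of the blocks are \emph{passive}.
The number $N$ of active coordinates is at most $2wL\leq K$, so there are enough coordinates to do this.

The permutation $\sigma$ arranges the coordinates in the order
\[
(h\text{ padding coordinates}),\quad(\text{the gadgets}),\quad(h'\text{ padding coordinates}),\quad(\text{the passive coordinates}).
\]
Let $f$ be the reordered function, and let $I_a$ be the set of positions of block $a$.

\subsection{Replacing the counter by an oscillator}

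Let $\kappa=h^{-1/2}$.
Let $\tau_t$ be the operator on coordinate $t$ that sends $e_1$ to $e_0$ and $e_0$ to $0$, and define
\[
g_t=\ann^*\tau_t-\ann\tau_t^*,\qquad G_t=\exp(\kappa g_t),\qquad G=G_{h+N}\cdots G_{h+1}.
\]
The operator $G_t$ fixes $\ket{0,0}$, and for every $r\geq1$ it acts as in Eq.~\eqref{eq:rotation} with $\omega=\sqrt{r/h}$.
We first analyze $G$, and compare it with the Fourier transform afterwards.

The following claim says that on a product vector, each active coordinate displaces the counter.
Let
\[
\eps_1^2=\frac Nh\left(1+\frac{N^2}h\right).
\]

\begin{claim}\label{claim:product}
Let $x=x_1\otimes\cdots\otimes x_N$ be a product of unit vectors on the active coordinates.
Suppose that $\Delta(\kappa c(x_N))\cdots\Delta(\kappa c(x_1))=\zeta I$ for a scalar $\zeta$.
Then
\[
\left\|G(\ket0\otimes x)-\zeta\,\ket0\otimes x\right\|=O(\eps_1).
\]
\end{claim}
\begin{proof}
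Write $c_j=c(x_j)$ and $\Delta_j=\Delta(\kappa c_j)$.
Let $V_j=(I\otimes x_j^*)G_{h+j}(I\otimes x_j)$, which is an operator on the counter of norm at most $1$.
Since $x_j^*\tau_{h+j}x_j=c_j$, we have
\[
(I\otimes x_j^*)g_{h+j}(I\otimes x_j)=c_j\ann^*-\bar c_j\ann ,
\]
and so $V_j$ and $\Delta_j$ agree to first order in $\kappa$.

For a skew-adjoint operator $A$, the spectral theorem gives $\|(e^A-I-A)\psi\|\leq\|A^2\psi\|/2$.
We have $g_t^2=-(\num+\tau_t^*\tau_t)$, and $\|(c_j\ann^*-\bar c_j\ann)^2\psi\|=O(\|(\num+1)\psi\|)$.
Thus
\[
\|(V_j-\Delta_j)\psi\|=O\left(\kappa^2\|(\num+1)\psi\|\right).
\]
Up to a phase, $\Delta_{j-1}\cdots\Delta_1\ket0$ equals $\Delta(\alpha)\ket0$ for some $|\alpha|\leq N\kappa$.
By telescoping and Eq.~\eqref{eq:moment},
\[
\left\|V_N\cdots V_1\ket0-\zeta\ket0\right\|
\leq\sum_{j=1}^N\left\|(V_j-\Delta_j)\Delta_{j-1}\cdots\Delta_1\ket0\right\|
=O\left(N\kappa^2(1+N^2\kappa^2)\right)=O(\eps_1^2).
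\]
Each $G_{h+j}$ acts on a different coordinate, so $(I\otimes x^*)G(I\otimes x)=V_N\cdots V_1$.
The two unit vectors in the claim therefore have inner product within $O(\eps_1^2)$ of $1$, and their distance is $O(\eps_1)$.
\end{proof}

The function $f$ is far from any product vector.
To apply Claim~\ref{claim:product}, we use the passive coordinates of each block to record a direction, conditioned on which the rest of the block is nearly a product vector.

Let $\xi=G(\ket0\otimes f)$, and let $\xi_{>0}$ be the component of $\xi$ in which the counter is nonzero.
Let $\Pi_\ell$ be the projection onto the span of the vectors $\ket r\otimes e_y$ such that $K-\sum_{t\in I_a}y_t=\ell_a$ for all $a$.
Finally, let $\eps_2=\eps_1+\sqrt{N/K}$.

\begin{claim}\label{claim:blocks}
We have $\|\xi_{>0}\|=O(\eps_2)$ and $\sum_\ell\left|\|\Pi_\ell\xi\|^2-\cD_\theta(\ell)\right|=O(\eps_2)$.
\end{claim}
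\begin{proof}
The operator $G$ does not act on the padding, so we omit those coordinates.
Let $p_a$ be the number of passive coordinates in the first half of block $a$.
Both $f$ and $\xi$ are symmetric in these coordinates.
The map that sends a symmetric vector $x\in(\C^2)^{\otimes p_a}$ to the function
\[
u\mapsto\sqrt{p_a+1}\,\langle u^{\otimes p_a},x\rangle
\]
is an isometry into $L^2$ of the unit sphere of $\C^2$.
Let $\iota$ apply this map for every $a$, and act as the identity on the counter and on the remaining coordinates.
Then $\iota f$ is a vector-valued function of $u=(u^1,\ldots,u^m)$, and
\begin{equation}\label{eq:pointwise}
(\iota\xi)(u)=G\big(\ket0\otimes(\iota f)(u)\big).
\end{equation}

Let $\Xi(u)$ be the unit product vector that has $u^a$ on each active coordinate in the first half of block $a$, and $(u^a)^\perp$ on each coordinate in the second half of block $a$.
By Eq.~\eqref{eq:overlap},
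\[
\langle\Xi,\iota f\rangle=\prod_{a=1}^m\sqrt{\frac{p_a+1}{K+1}}\geq1-\sum_{a=1}^m\frac{K-p_a}{K+1}\geq1-\frac NK ,
\]
and hence $\|\iota f-\Xi\|^2\leq2N/K$.

Fix $u$, and let $z_a=\sqrt6\,c(u^a)$.
On the vector $\Xi(u)$, the four parts of an $(a,b)$-gadget contribute the displacements $\Delta(\alpha)$, $\Delta(\beta)$, $\Delta(-\alpha)$, and $\Delta(-\beta)$, in this order, where $\alpha=L\kappa c(u^b)$ and $\beta=L\kappa c(u^a)$.
Since $L^2\kappa^2=1/q$, Eq.~\eqref{eq:loop} shows that their product is the scalar
\begin{equation}\label{eq:gadget}
\exp\left(\frac{z_a\bar z_b-z_b\bar z_a}{6q}\right).
\end{equation}
The product of these scalars over all gadgets is $e^{Q(z)}$.
Applying Claim~\ref{claim:product} for each $u$, and using Eq.~\eqref{eq:pointwise}, we obtain
\begin{equation}\label{eq:dilated}
\left\|\iota\xi-e^{Q}\,\ket0\otimes\Xi\right\|=O(\eps_2).
\end{equation}
This proves the bound on $\xi_{>0}$.

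It remains to identify $\Pi_\ell$ after applying $\iota$.
Let $Z_\alpha=\mathrm{diag}(1,e^{i\alpha})$.
For $\phi\in[0,2\pi)^m$, let $U_\phi$ apply $Z_{-\phi_a}$ to every coordinate of block $a$, for each $a$, and multiply by $e^{iK\sum_a\phi_a}$.
Then $\Pi_\ell=\E_\phi[e^{-i\ell\cdot\phi}U_\phi]$.
Let $U'_\phi$ be defined in the same way, with the same scalar, on the coordinates that remain after $\iota$, and let
\[
(\widetilde U_\phi F)(u)=U'_\phi F(Z_{\phi_1}u^1,\ldots,Z_{\phi_m}u^m).
\]
This is a unitary representation of the torus, and $\iota U_\phi=\widetilde U_\phi\iota$.
So the operators $\widetilde\Pi_\ell=\E_\phi[e^{-i\ell\cdot\phi}\widetilde U_\phi]$ are orthogonal projections that sum to the identity, and $\|\Pi_\ell\xi\|=\|\widetilde\Pi_\ell\iota\xi\|$.

Because $(Z_\alpha u)^\perp=e^{-i\alpha}Z_\alpha u^\perp$, we have $\widetilde U_\phi\Xi=\Xi$.
Because $c(Z_\alpha u)=e^{i\alpha}c(u)$, it follows that
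\[
\widetilde\Pi_\ell\left(e^Q\,\ket0\otimes\Xi\right)=(e^Q)_\ell\,\ket0\otimes\Xi .
\]
The right-hand side has squared norm $\cD_\theta(\ell)$.
The second bound now follows from Eq.~\eqref{eq:dilated} and Claim~\ref{claim:tv}.
\end{proof}

\subsection{Comparison with the Fourier transform}

\begin{claim}\label{claim:compare}
$\displaystyle\|\cF f-\xi\|=O\left(\frac{N^{5/2}}{h^{3/2}}+\eps_2+\frac{k^{3/2}}{\sqrt{h'}}\right)$.
\end{claim}
\begin{proof}
We follow the product in Claim~\ref{claim:rotations} through the four groups of coordinates.
By Eq.~\eqref{eq:parameters}, we have $h\geq4N$ and $h'\geq4k$.

The operators $R_1,\ldots,R_h$ fix $\ket0\otimes f$, since the counter and the padding are zero.

For the active coordinates, consider the span of the vectors $\ket r\otimes e_y$ such that $y_1=\cdots=y_h=0$ and $r+y_{h+1}+\cdots+y_{h+N}\leq N$.
It contains $\ket0\otimes f$, and it is preserved by $R_t$ and $G_t$ for $h<t\leq h+N$.
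On this subspace $r\leq N$ and $|H-h|\leq N$, so the two operators rotate the same planes, by angles that differ by
\[
\left|\arcsin\sqrt{r/H}-\sqrt{r/h}\right|=O\left((N/h)^{3/2}\right).
\]
By telescoping, $\|R_{h+N}\cdots R_1(\ket0\otimes f)-\xi\|=O(N^{5/2}/h^{3/2})$.

The next $h'$ rotations fix $\xi-\xi_{>0}$, in which the counter and the padding are again zero.
Their product is unitary, so it moves $\xi$ by at most $2\|\xi_{>0}\|=O(\eps_2)$.

Finally, all of the vectors above lie in the subspace on which $r+|y|=k$, and every $R_t$ preserves this subspace.
If $t$ is passive, then on this subspace $r\leq k$ and $H\geq h'-2k\geq h'/2$, so $R_t$ is within $O(\sqrt{k/h'})$ of the identity.
There are at most $2k$ passive coordinates, and the claim follows by adding the three errors.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:phase}]
Since $N\leq2wL$ and $h\geq L^2$, we have $\eps_1^2=O(w^3/L)$ and $N^{5/2}/h^{3/2}=O(\sqrt{w^5/L})$.
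By Eq.~\eqref{eq:parameters}, every error term in Claims~\ref{claim:blocks} and~\ref{claim:compare} is then $O(\eps/\sqrt C)$.
As $\Pr[\ell(S)=\ell]=\|\Pi_\ell\cF f\|^2$, these two claims and Claim~\ref{claim:tv} give total variation distance at most $\eps/2$ once $C$ is large enough.
\end{proof}

\section{Permanents from weak couplings}\label{sec:weak}

In this section we compare $\cD_\theta$ with $p_\theta$, and prove Theorem~\ref{thm:main}.
Throughout, $\theta$ is a skew-Hermitian matrix with zero diagonal, which includes the real antisymmetric case.
We write
\[
\eta=\|\theta\|,\qquad\mu=\|\theta\|_F^2,\qquad\rho_a=\sum_b|\theta_{ab}|^2 ,
\]
so that $\rho_a\leq\eta^2$ and $\sum_a\rho_a=\mu$.
We assume that $\eta(1+\mu)^2\leq1/4$.

Let $z^A=\prod_{a\in A}z_a$, and define
\[
\Omega(z)=e^{-\mu/2}\sum_{\substack{A\cap B=\emptyset\\|A|=|B|}}\Per(\theta_{A,B})\,z^A\bar z^B .
\]
The monomials in this sum are orthonormal whenever the $z_a$ are independent and rotation invariant with $\E|z_a|^2=1$.
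Thus the $L^2$ norm $\|\Omega\|$ is the same for all such distributions.
The monomial $z^A\bar z^B$ has charge $1_A-1_B$, so
\begin{equation}\label{eq:omega}
\|\Omega_\ell\|^2=p_\theta(\ell).
\end{equation}

We first show that $e^Q$ is close to $\Omega$ under the standard complex Gaussian measure $\gamma$ on $\C^m$.

\begin{claim}\label{claim:gaussian}
$\|e^Q-\Omega\|_{L^2(\gamma)}^2=O(\eta(1+\mu)^2)$.
In particular, $\|\Omega\|=O(1)$.
\end{claim}
\begin{proof}
We use the Segal-Bargmann transform~\cite{F89}, in the form
\[
(\cB F)(s,t)=\E_{z\sim\gamma}\left[F(z)\exp(s\cdot\bar z+t\cdot z-s\cdot t)\right],\qquad s,t\in\C^m ,
\]
where $s\cdot t=\sum_as_at_a$.
It is an isometry from $L^2(\gamma)$ onto the entire functions in $L^2(\gamma\times\gamma)$, in which the monomials $s^\alpha t^\beta/\sqrt{\alpha!\beta!}$ form an orthonormal basis.
For disjoint $A$ and $B$, it sends $z^A\bar z^B$ to $s^At^B$.
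We also use the Gaussian integral
\begin{equation}\label{eq:integral}
\E_{z\sim\gamma}\left[\exp(z^*Jz+s\cdot\bar z+t\cdot z)\right]=\frac{\exp(t^{\mathsf T}(I-J)^{-1}s)}{\det(I-J)},
\end{equation}
which holds whenever $2I-J-J^*$ is positive definite.

Let $E_X(s,t)=\exp(s^{\mathsf T}Xt)$.
The coefficient of $s^At^B$ in $E_X$ is $\Per(X_{A,B})$ if $|A|=|B|$, and is zero otherwise.
Applying Eq.~\eqref{eq:integral} first in $s$ and then in $t$ gives $\langle E_X,E_Y\rangle=\det(I-X^*Y)^{-1}$ for $\|X\|,\|Y\|<1$.
Applying it with $J=\theta^{\mathsf T}$ gives
\[
\cB e^Q=\det(I-\theta)^{-1}E_{\theta(I-\theta)^{-1}} .
\]
Let $i\lambda_1,\ldots,i\lambda_m$ be the eigenvalues of $\theta$.
Then $\sum_j\lambda_j=0$, $\sum_j\lambda_j^2=\mu$, and $|\lambda_j|\leq\eta$.
Using $\theta^*=-\theta$ and $-\log(1-x+x^2)=x-x^2/2+O(|x|^3)$, we get
\[
\langle E_\theta,\cB e^Q\rangle=\det(I-\theta+\theta^2)^{-1}=e^{\mu/2+O(\eta\mu)}
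\qquad\text{and}\qquad
\|E_\theta\|^2=\prod_j(1-\lambda_j^2)^{-1}=e^{\mu+O(\eta^2\mu)} .
\]
Since $\|\cB e^Q\|=1$, it follows that
\begin{equation}\label{eq:squeezed}
\|\cB e^Q-e^{-\mu/2}E_\theta\|^2=O(\eta\mu).
\end{equation}

The polynomial $\cB\Omega$ is obtained from $e^{-\mu/2}E_\theta$ by deleting the monomials that are divisible by $s_a^2$, $t_a^2$, or $s_at_a$ for some $a$.
Differentiation does not decrease the norm of a monomial that it does not annihilate, and it keeps distinct monomials orthogonal.
Thus
\begin{equation}\label{eq:collision}
\|e^{-\mu/2}E_\theta-\cB\Omega\|^2\leq e^{-\mu}\sum_a\left(\|\partial_{s_a}^2E_\theta\|^2+\|\partial_{t_a}^2E_\theta\|^2+\|\partial_{s_a}\partial_{t_a}E_\theta\|^2\right).
\end{equation}
Because $\theta_{aa}=0$, each of these derivatives is $E_\theta$ times two linear forms whose coefficient vectors have squared length $\rho_a$.
Multiplication by one such form increases the squared norm of a homogeneous polynomial of degree $j$ by a factor of at most $\rho_a(j+1)$, as one sees after a unitary change of variables.
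So if $E^{(j)}$ is the part of $E_\theta$ of degree $2j$, each of the three squared norms is at most
\[
\rho_a^2\sum_{j\geq0}(2j+2)^2\|E^{(j)}\|^2 .
\]
Let $x=1+1/(1+\mu)$.
Then $(2j+2)^2=O((1+\mu)^2x^j)$, and
\[
\sum_{j\geq0}x^j\|E^{(j)}\|^2=\|E_{\sqrt x\theta}\|^2=e^{x\mu+O(\eta^2\mu)}=O(e^\mu).
\]
As $\sum_a\rho_a^2\leq\eta^2\mu$, the right-hand side of Eq.~\eqref{eq:collision} is $O(\eta^2(1+\mu)^3)$.
Together with Eq.~\eqref{eq:squeezed} and $\eta(1+\mu)\leq1$, this proves the claim.
\end{proof}

We pass from $\gamma$ to $\nu^m$ by Lindeberg's replacement method.

\begin{claim}\label{claim:lindeberg}
$\|e^Q-\Omega\|_{L^2(\nu^m)}^2=O(\eta(1+\mu)^2)$.
\end{claim}
\begin{proof}
The norms of $e^Q$ and of $\Omega$ are the same under both measures.
By Claim~\ref{claim:gaussian}, it is enough to show that $\E[\overline\Omega e^Q]$ changes by $O(\eta\mu)$ when $\gamma$ is replaced by $\nu^m$.
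We replace one variable at a time.

Fix $a$, let $y=\sum_b\theta_{ab}\bar z_b$, and write
\[
Q=Q^0+D,\qquad D=z_ay-\bar z_a\bar y,\qquad\Omega=\Omega^0+z_a\Omega^++\bar z_a\Omega^- .
\]
Here $y$, $Q^0$, $\Omega^0$, and $\Omega^\pm$ do not depend on $z_a$, and $Q^0$ and $D$ are purely imaginary.
In
\[
\overline\Omega e^Q=e^{Q^0}\,\overline{\Omega^0}\,e^D+e^{Q^0}\left(\bar z_a\overline{\Omega^+}+z_a\overline{\Omega^-}\right)e^D ,
\]
replace the first $e^D$ by its Taylor polynomial of degree three, and the second by its Taylor polynomial of degree two.
The result has degree at most three in $z_a$ and $\bar z_a$.
Its expectation does not depend on whether $z_a$ is Gaussian or drawn from $\nu$, since both distributions are rotation invariant and have $\E|z_a|^2=1$.
The remainder is
\[
O\left(|z_a|^4\left(|\Omega^0||y|^4+(|\Omega^+|+|\Omega^-|)|y|^3\right)\right).
\]
The other variables are independent and symmetric with bounded eighth moments, so $\E|y|^8=O(\rho_a^4)$ by Khintchine's inequality.
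Also, $\Omega^0$ and $\Omega^\pm$ have $L^2$ norm at most $\|\Omega\|=O(1)$.
By the Cauchy-Schwarz inequality, the remainder has expectation $O(\rho_a^2+\rho_a^{3/2})=O(\eta\rho_a)$.
Summing over $a$ gives $O(\eta\mu)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $c\leq1/4$, so that Eq.~\eqref{eq:dilute} implies the assumption of this section, and also $|\theta_{ab}|\leq1$.
By Claim~\ref{claim:tv}, Eq.~\eqref{eq:omega}, and Claim~\ref{claim:lindeberg},
\[
\sum_\ell|\cD_\theta(\ell)-p_\theta(\ell)|=O\left(\sqrt\eta\,(1+\mu)\right)=O(\sqrt c\,\eps).
\]
This is at most $\eps/2$ if $c$ is small enough.
Now apply Theorem~\ref{thm:phase} with error $\eps/4$.
\end{proof}

\section{The hardness of Schur sampling}

In this section we prove Theorems~\ref{thm:scatter},~\ref{thm:gpe}, and~\ref{thm:exact}.
We will use the bound $d!\leq e\sqrt d\,(d/e)^d$.

\subsection{Approximate sampling}

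\begin{proof}[Proof of Theorem~\ref{thm:scatter}]
Let $\beta=\eps/(C'\sqrt d)$ for a large constant $C'$, let $s=\sqrt{d/M}$, and let
\[
\theta=s\begin{bmatrix}0&U\\-U^*&0\end{bmatrix}.
\]
Then $\|\theta\|=s$ and $\|\theta\|_F^2=2d$.
If $C$ is large enough in terms of $C'$, Theorem~\ref{thm:main} applies with error $\beta$.

For sets $A,B\subseteq[M]$, let $P(A,B)=e^{-d}s^{2|A|}|\Per(U_{A,B})|^2$ if $|A|=|B|$, and let $P(A,B)=0$ otherwise.
Let $\pi_j=e^{-d}d^j/j!$.
Since $e^{-d}s^{2j}\binom Mj\leq\pi_j$, the restriction $P_j$ of $P$ to $|A|=j$ is pointwise at most $\pi_j$ times the $j$-photon scattershot distribution.
In particular, $P$ has total mass at most $1$.

Split disjoint sets $A,B\subseteq[2M]$ into their parts $A_1,B_1$ among the first $M$ indices and $A_2,B_2$ among the last $M$.
The permanent of $\theta_{A,B}$ factors, and gives
\[
p_\theta(1_A-1_B)=P(A_1,B_2)P(B_1,A_2).
\]
The marginal of $p_\theta$ on $(A_1,B_2)$ is therefore pointwise at most $P$, and by Theorem~\ref{thm:main} it has mass at least $1-\beta$.
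So it is within $\beta$ of $P$ in $\ell_1$ distance, and $P$ has mass at least $1-\beta$.
As each $P_j$ has mass at most $\pi_j$, the mass of $P_d$ is at least $\pi_d-\beta$.
Hence $P_d/\pi_d$ is within $\beta/\pi_d$ of the $d$-photon scattershot distribution in $\ell_1$ distance.

The algorithm draws spectral samples, either exactly or to within distance $\beta$.
It stops when $\ell(S)=1_A-1_B$ with $A,B$ disjoint and $|A_1|=|B_2|=d$, and outputs $(A_1,B_2)$.
The output probabilities of one trial are within $4\beta$ of $P_d$ in $\ell_1$ distance.
Since $\pi_d\geq1/(e\sqrt d)$, a trial succeeds with probability at least $\pi_d/2$, and conditioned on success the error is $O(\beta/\pi_d)=O(\eps/C')$.
Thus $O(\sqrt d\log(2/\eps))$ trials are enough.
\end{proof}

For the next proof we use Stockmeyer's theorem~\cite{S83}.
Given a Boolean circuit, a randomized algorithm with an $\mathsf{NP}$ oracle can estimate its acceptance probability to within a factor $1\pm\beta$, with failure probability $\delta$, in time polynomial in the size of the circuit, $1/\beta$, and $\log(1/\delta)$.

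\begin{proof}[Proof of Theorem~\ref{thm:gpe}]
We may assume that $\eps,\delta<1$.
Let $\beta=\eps\delta/(500\sqrt d)$, and let $m\geq4d^2$ be a large enough polynomial in $d$ and $1/\beta$.
Given $X$, choose a uniformly random pair $(A,B)$ of disjoint $d$-subsets of $[m]$.
Let $Y$ be the antisymmetric matrix with $Y_{A,B}=X$ whose remaining entries above the diagonal are fresh standard Gaussians.
Whatever $A$ and $B$ are, all entries of $Y$ above the diagonal are independent standard Gaussians.
So $Y$ is independent of $(A,B)$.

Let $\theta=sY$, where $s^2=d/(m(m-1))$, and let $\mu=\|\theta\|_F^2$.
Then $\E\mu=d$, and the variance of $\mu$ is $O(d^2/m^2)$.
Counting closed walks of length four gives
\[
\E\|\theta\|^4\leq\E\tr(\theta^4)\leq s^4m(m-1)(2m-1)\leq3d^2/m .
\]
By the choice of $m$, with probability at least $1-\delta/4$ we have $\mu\leq d+1$ and $\|\theta\|(1+\mu)^2\leq c\beta^2$.
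Fix such a $Y$.

Construct the instance of Theorem~\ref{thm:main} with error $\beta$.
Let $\widetilde p(\ell)$ be the probability that the approximate sampler, run with error $\beta$, outputs a set $S$ with $\ell(S)=\ell$.
Then $\widetilde p$ depends only on $Y$, and $\sum_\ell|\widetilde p(\ell)-p_\theta(\ell)|\leq3\beta$.
The vector $\ell^*=1_A-1_B$ is uniform over
\[
\Gamma=\frac{m!}{d!^2\,(m-2d)!}\geq\frac{m^{2d}}{2\,d!^2}
\]
possibilities.
By Markov's inequality, with probability at least $1-\delta/2$,
\[
|\widetilde p(\ell^*)-p_\theta(\ell^*)|\leq\frac{12\beta}{\delta\Gamma}
\qquad\text{and}\qquad
\widetilde p(\ell^*)\leq\frac4{\delta\Gamma}.
\]
Except with probability $\delta/4$, Stockmeyer's theorem gives a number $p'$ within a factor $1\pm\beta$ of $\widetilde p(\ell^*)$.
We output $e^\mu s^{-2d}p'$.
Since $p_\theta(\ell^*)=e^{-\mu}s^{2d}|\Per(X)|^2$, the error is at most
\[
\frac{16\beta}\delta\cdot\frac{e^\mu}{\Gamma s^{2d}}
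\leq\frac{32\beta}\delta\cdot\frac{e^{d+1}\,d!^2}{d^d}
\leq\frac{32e^2\beta\sqrt d}\delta\,d!
\leq\frac\eps2\,d! ,
\]
which leaves room for rounding the output.
The total failure probability is at most $\delta$.

If the estimation problem is $\#\mathsf{P}$-hard, then $\mathsf{P}^{\#\mathsf{P}}\subseteq\mathsf{BPP}^{\mathsf{NP}}$.
The polynomial hierarchy is contained in $\mathsf{P}^{\#\mathsf{P}}$ by Toda's theorem~\cite{T91}, so it collapses to its third level.
\end{proof}

\subsection{Complex matrices}\label{sec:complex}

In \emph{Schur sampling with phases}, an instance also contains a set $P\subseteq[n]$, and $f(x)$ is multiplied by $i^{\sum_{t\in P}x_t}$.
The amplitudes of these instances can still be estimated classically~\cite{HS18}.

\begin{theorem}
For Schur sampling with phases, Theorem~\ref{thm:main} holds for skew-Hermitian $\theta$ with zero diagonal, Theorem~\ref{thm:scatter} holds for unitary $U$, and Theorem~\ref{thm:gpe} holds for matrices of independent complex standard Gaussians.
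All other hypotheses are unchanged.
\end{theorem}
\begin{proof}
We extend Theorem~\ref{thm:phase}.
The real part of $\theta$ is antisymmetric, and is handled as before.
The imaginary part is symmetric with zero diagonal, and we round it to $W'/(6q)$ for a symmetric integer matrix $W'$.
For each $a<b$, add $|W'_{ab}|$ further $(a,b)$-gadgets.
Put their coordinates from block $a$ into $P$ if $W'_{ab}>0$, and their coordinates from block $b$ into $P$ if $W'_{ab}<0$.
This at most doubles the bounds on $N$ and on the rounding error, which only affects constants.

Multiplication by the phase applies $Z_{\pi/2}$ to the active coordinates in $P$.
It commutes with $\iota$ and with $U_\phi$, so we may apply it to both $f$ and $\Xi$ in the proof of Claim~\ref{claim:blocks}.
Since $c(Z_{\pi/2}u)=ic(u)$, the scalar in Eq.~\eqref{eq:gadget} for a new gadget becomes
\[
\exp\left(\pm\frac{i(z_a\bar z_b+z_b\bar z_a)}{6q}\right),
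\]
with the sign of $W'_{ab}$.
The product over all gadgets is again $e^{Q(z)}$, and the rest of Section~\ref{sec:reorder} is unchanged.

Section~\ref{sec:weak} and the proof of Theorem~\ref{thm:scatter} were written for complex matrices.
In the proof of Theorem~\ref{thm:gpe}, take $Y$ to be skew-Hermitian with zero diagonal and complex Gaussian entries.
The moment bounds remain valid because $\E|Y_{ab}|^2=1$ and $\E|Y_{ab}|^4\leq3$ for $a\neq b$.
\end{proof}

\subsection{Exact sampling}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
A \emph{network} has left tensors and right tensors, each equal to $e_0$ or to some $\Phi_K$, and a matching between left and right coordinates, along which the tensors are contracted.
If every coordinate is matched, then by Claim~\ref{claim:phi} the value of the network is the inner product of a vector $v_S$ with a reordering $f$ of a vector $v_T$.
This is $\widehat f(S)$ if $|S|=|T|$, and is zero otherwise, in which case the reduction outputs a fixed instance with a vanishing coefficient.

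Call a tensor \emph{realizable} if a nonzero multiple of it is computed by a network whose unmatched coordinates are all on one side.
By symmetry, it can then be used on either side.
Contracting $\Phi_1$ with $e_0$ shows that $e_1$ is realizable.
Contracting the second half of $\Phi_j$ with $e_0\otimes e_1^{\otimes(j-1)}$ shows that $b^j_1$ is realizable, and this is a multiple of the indicator of the strings of weight one.
Finally, joining one coordinate of a left $b^2_1$ to one coordinate of a right $\Phi_1$ gives a nonzero multiple of $\mathrm{diag}(1,-1)$.
It has one unmatched coordinate on each side, so it can be inserted into any edge of the matching.

Let $X$ be a square matrix with bounded integer entries and no zero row or column.
Form the bipartite multigraph with $|X_{ab}|$ edges between row $a$ and column $b$.
Place $b^j_1$ on each vertex of degree $j$, and insert $\mathrm{diag}(1,-1)$ into the edges with $X_{ab}<0$.
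This network has polynomial size, and its value is a nonzero multiple of $\Per(X)$.

Valiant's reduction~\cite{V79} takes two Boolean formulas and computes, in polynomial time, a matrix with bounded integer entries whose permanent is a nonzero multiple of the difference between their numbers of satisfying assignments.
Deciding whether this difference is zero is $\mathsf{C}_{=}\mathsf{P}$-complete, which proves the first statement.

If a classical sampler had the correct support, its random bits would certify that $\widehat f(S)\neq0$, and so $\mathsf{coC}_{=}\mathsf{P}\subseteq\mathsf{NP}$.
Toda and Ogiwara~\cite{TO92} showed that $\mathsf{PH}\subseteq\mathsf{BP}\cdot\mathsf{C}_{=}\mathsf{P}$.
Taking complements gives $\mathsf{PH}\subseteq\mathsf{BP}\cdot\mathsf{NP}=\mathsf{AM}$.
\end{proof}

\end{document}
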